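\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\qed\par\medskip}
\newenvironment{proofof}[1]{\par\noindent{\bf Proof of #1.}}{\qed\par\medskip}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Between Bandits and Experts:\\
Which Bounds in the Independence Numbers Are Attainable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

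\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits whose observability graph changes from round to
round in a way the learner cannot foresee. Alon, Cesa-Bianchi, Gentile and
Mansour bounded the regret by one particular function of the independence
numbers of the graphs. We determine, up to a universal constant, all the
functions for which such a bound holds, for every number $K$ of actions and
every horizon, in both the directed and the symmetric case. They are the
functions that dominate the cost of some strategy in an explicit deterministic
scheduling game. One algorithm, which sees each graph only after acting,
attains them all. It follows that no bound is best: every learner exceeds the
minimax regret of some sequence of independence numbers by a power of
$\ln\ln K$.
\end{abstract}

\section{Introduction}

A player who chooses among $K$ actions for $T$ rounds can guarantee regret of
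order $\sqrt{T\ln K}$ when all losses are disclosed after each
round~\cite{cbl}, and of order $\sqrt{TK}$ when only the incurred loss
is~\cite{ab,acfs}. Mannor and Shamir~\cite{ms} connected these two problems by
means of a graph $G_t$ on the actions: playing $i$ in round $t$ also discloses
the losses of the out-neighbors of $i$. For directed graphs chosen by a
nonoblivious adversary, the main result of Alon, Cesa-Bianchi, Gentile and
Mansour~\cite[Corollary~8]{acgm} is the regret bound
\begin{equation}\label{e:old}
\cO\Bigl(\ln K\sqrt{\textstyle\ln(KT)\sum_t\alpha(G_t)}+\ln K\,\ln(KT)\Bigr),
\end{equation}
where $\alpha(G_t)$ is the independence number. Their learner sees $G_t$ before
round $t$ and knows nothing about later graphs. Their lower bound concerns a
constant graph, and they ask for a characterization in terms of the whole
sequence $\alpha(G_1),\dots,\alpha(G_T)$, whether or not each graph is shown
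before the action is chosen.

Later work sharpened the logarithms. Koc\'ak et al.~\cite{knvm} reduced the
leading term of~(\ref{e:old}) to $\sqrt{\ln K\ln(KT)\sum_t\alpha(G_t)}$ without
seeing $G_t$ in advance; see also~\cite{acdk}. For a fixed directed graph, the
factor $\ln T$ was removed in~\cite{zl,dwz}. For symmetric graphs with average
independence number $\bar\alpha$, Eldowa et al.~\cite{eecc} proved a bound of
order $\sqrt{T\bar\alpha(1+\ln(K/\bar\alpha))}$. This is tight for long
constant sequences by a result of Chen, He and Zhang~\cite{chz}. Eldowa et al.\
ask whether the smaller quantity $\sqrt{\sum_t\alpha_t(1+\ln(K/\alpha_t))}$ can
be attained.

Our main result describes every attainable bound at once. We define a
deterministic game in which a scheduler reads $\alpha_1,\alpha_2,\dots$ and
answers each $\alpha_t$ with a number $\beta_t$, an inverse learning rate. It
pays a charge in each round that decreases with $\beta_t$. It also pays the
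largest sum of the $\beta_t$ along a subsequence on which the order of
magnitude of $\ln(K/\alpha_t)$ increases. Every strategy for this game yields a
learner whose regret is at most a constant times the cost of the strategy
(Theorem~\ref{t:upper}). Conversely, every learner yields a strategy whose cost
is at most a constant times the regret of the learner, \emph{on all sequences
simultaneously} (Theorem~\ref{t:lower}). There are no logarithmic gaps,
additive terms, or restrictions on $T$.

Questions about regret thereby become calculations in the scheduling game. A
one-line strategy improves~(\ref{e:old}) to
$\cO\bigl((2+\ln(K/\bar\alpha))\sqrt{\sum_t\alpha(G_t)}\bigr)$. The offline
optimum of the game gives the minimax regret of each individual sequence, and
this value depends on the order of the rounds. No online strategy stays within
a constant of the offline optimum. Hence the question in~\cite{acgm} cannot be
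answered by a single optimal bound.

We build on several earlier ideas. The loss estimates are those
of~\cite{acgm}, and our directed instances elaborate the total order in Fact~6
of that paper. Tsallis regularizers with an exponent tuned to $K$ or to
$K/\alpha$ come from~\cite{zl,eecc}. The choice of a single learning rate is
treated as a problem of competitive analysis in~\cite{ith}, and the general
question of which adaptive bounds are attainable is studied under full
information in~\cite{frs}. Hiding one good action in a large group, and
comparing the resulting mixture with a null instance, is the method
of~\cite{chz,cim}. The two new ingredients are an ordered family of
regularizers between which weight can be moved at no cost, and an adversary
who correlates the good action with the future independence numbers.

\section{Learning protocol, notation, and preliminaries}\label{s:prel}

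Let $V=[K]=\{1,\dots,K\}$, with $K\ge2$. In round $t\le T$ the adversary picks
losses $\ell_{i,t}\in[0,1]$ and a directed graph $G_t$ on $V$ containing all
self-loops. As in~\cite{acgm}, both may depend on the past actions
$I_1,\dots,I_{t-1}$. The learner plays $I_t$ and observes $\ell_{i,t}$ for
every arc $I_t\to i$. It receives $G_t$ before playing in the \emph{informed}
setting, and afterwards in the \emph{uninformed} setting. Its regret is
$\max_{k}\E\sum_t(\ell_{I_t,t}-\ell_{k,t})$. In the \emph{symmetric} case all
arcs are reciprocated, and in the \emph{directed} case they need not be. We
treat the two together, setting $d=1$ in the first and $d=2$ in the second.
Independence numbers ignore loops and orientations.

An adversary \emph{obeys} $\ba=(\alpha_1,\dots,\alpha_T)\in[K]^T$ if always
$\alpha(G_t)\le\alpha_t$ for all $t$. Let $R_A(\ba)$ be the supremum of the
regret of learner $A$ over such adversaries. This function is nondecreasing in
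each $\alpha_t$. A bound $f:[K]^T\to[0,\infty)$ is \emph{attainable} if a
single learner $A$ has $R_A(\ba)\le f(\ba)$ for all $\ba$. The minimax regret
of a sequence known in advance is $R^*(\ba)=\inf_AR_A(\ba)$. Constants in
$\cO,\Omega,\Theta$ are universal.

\paragraph{Scales and chains.}
Put $\Lambda_j=2^j$. The \emph{scale} $j(a)$ of $a\in[K]$ is the least $j\ge1$
with $K/a\le2^{\Lambda_j}$. Write $\Lambda(a)=\Lambda_{j(a)}$. Then
$\Lambda(a)=\Theta(1+\ln(K/a))$, and
\begin{equation}\label{e:scale}
a\ge K2^{-\Lambda(a)},\qquad\qquad a<K2^{-\Lambda(a)/2}\quad\text{if }j(a)\ge2.
\end{equation}
The largest scale is $J=j(1)=\max\{1,\lceil\log_2\log_2K\rceil\}$. Given
$\ba$, round $t$ has scale $j_t=j(\alpha_t)$. A \emph{chain} is a set of rounds
on which $j_t$ is strictly increasing in $t$.

\paragraph{The scheduling game.}
For $a\in[K]$ and $\beta\ge0$ put $y=a\Lambda(a)/\beta\in(0,\infty]$, and let
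\[
r_a(\beta)=
\begin{cases}
1&\text{if }y\ge1,\\
y&\text{if $y<1$, in the symmetric case},\\
y\min\{\Lambda(a),\ln(e/y)\}&\text{if $y<1$, in the directed case}.
\end{cases}
\]
This function is continuous and nonincreasing in $\beta$. It satisfies
\begin{equation}\label{e:r}
r_a(\beta)\le\min\{1,\,a\Lambda(a)^d/\beta\},\qquad
r_a(\beta/c)\le c\,r_a(\beta)\quad\text{for }c\ge1.
\end{equation}
The cost of numbers $\beta_1,\dots,\beta_T\ge0$ on the sequence $\ba$ is
\[
\cost_\beta(\ba)=\|\beta\|+\sum_{t=1}^Tr_{\alpha_t}(\beta_t),
\qquad\text{where}\qquad
\|\beta\|=\max_{\text{chains }C}\ \sum_{t\in C}\beta_t .
\]
A \emph{schedule} is a deterministic rule that chooses each $\beta_t$ as a
function of $\alpha_1,\dots,\alpha_t$. The offline optimum is
$\Phi(\ba)=\min_{\beta\in[0,\infty)^T}\cost_\beta(\ba)$. The cost is always at
least $1$, and it cannot increase when rounds are deleted. If the rounds are
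split into groups, the cost is at most the sum of the costs of the groups.

\section{From Schedules to Algorithms: The Uninformed Setting}\label{s:upper}

For a distribution $p$ on $V$ and $\theta_j=1-1/\Lambda_j$, define
\[
M_j(p)=\frac1K\sum_{i\in V}(Kp_i)^{\theta_j},\qquad
H_j(p)=M_j(p)^{1/(2\theta_j)} .
\]
Up to an affine map, $M_j$ is the Tsallis entropy suited to scale $j$. Passing
to $H_j$ keeps half of its curvature. It also orders the family, since the
power mean inequality gives
\begin{equation}\label{e:order}
0\le H_1\le H_2\le\dots\le H_J\le1 .
\end{equation}
Regularization paid for at one scale can therefore be reused later at any
lower scale. Our algorithm keeps track of this reuse by the usual dynamic
program for a heaviest increasing subsequence.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm Chain-FTRL.} {\bf Input:} a schedule $\beta$.\\
{\bf Initialize:} $\hL_0=0$, $u_0(0)=0$, and $u_0(j)=1$ for $j\in[J]$.\\
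Write $w_{t,j}=u_t(j)-u_t(j-1)$ and $\psi_t=\sum_{j\in[J]}w_{t,j}(1-H_j)$.\\
{\bf For} $t=1,2,\dots$:
\begin{enumerate}
\item Draw $I_t$ from the distribution $p_t$ minimizing
$\ip{p}{\hL_{t-1}}+\psi_{t-1}(p)$.
\item Receive $G_t$. Set $q_{i,t}=\sum_{k:\,k\to i}p_{k,t}$,
$\ \hl_{i,t}=\ell_{i,t}\Ind{I_t\to i}/q_{i,t}$, and $\hL_t=\hL_{t-1}+\hl_t$.
\item Let $a_t$ be the least $a\in[K]$ such that, with $\Lambda=\Lambda(a)$,
$w=w_{t-1,j(a)}$ and $1/0=\infty$,
\begin{equation}\label{e:test}
\sum_{i\in V}p_{i,t}\min\Bigl\{1,\frac{2\Lambda(Kp_{i,t})^{1/\Lambda}}{w\,q_{i,t}}\Bigr\}
\le8\,r_a(w).
\end{equation}
\item Let $\beta_t=\beta_t(a_1,\dots,a_t)$. For $j<j(a_t)$ keep
$u_t(j)=u_{t-1}(j)$. For $j\ge j(a_t)$ set
$u_t(j)=\max\{u_{t-1}(j),\,u_{t-1}(j(a_t)-1)+\beta_t\}$.
\end{enumerate}
\end{minipage}}
\end{center}

A round requires one convex minimization over the simplex, at most $K$
evaluations of~(\ref{e:test}), and one call to the schedule. No independence
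number or dominating set is computed.\footnote{Proofs are deferred to the
appendix.}

\begin{theorem}\label{t:upper}
For every schedule $\beta$ and every adversary, Chain-FTRL has
$a_t\le\alpha(G_t)$ for all $t$, and its regret is at most
$34\,\E[\cost_\beta(a_1,\dots,a_T)]$. In particular, if $\cost_\beta\le f$ and
$f$ is nondecreasing, the regret is at most
\[
34\,\E\bigl[f\bigl(\alpha(G_1),\dots,\alpha(G_T)\bigr)\bigr].
\]
If the adversary obeys a known $\ba$, setting $a_t=\alpha_t$ in Step~3 gives
regret at most $34\,\cost_\beta(\ba)$.
\end{theorem}

A simple schedule already improves on~(\ref{e:old}) and on the bound
of~\cite{knvm}. It does not need to know $T$.

\begin{corollary}\label{c:explicit}
With the schedule
$\beta_t=\bigl(\sum_{s\le t:\,j_s=j_t}\alpha_s\Lambda(\alpha_s)^d\bigr)^{1/2}$,
the regret of Chain-FTRL is
\[
\cO\Bigl(\E\Bigl[\bigl(2+\ln(K/\bar\alpha)\bigr)^{d/2}\sqrt{T\bar\alpha}\Bigr]\Bigr),
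\qquad\text{where }\bar\alpha=\frac1T\sum_{t=1}^T\alpha(G_t).
\]
\end{corollary}

\section{From Algorithms to Schedules: The Informed Setting}\label{s:lower}

We now show that nothing is lost by restricting attention to Chain-FTRL, even
in comparison with informed learners of unlimited computational power.

\begin{theorem}\label{t:lower}
There is a universal constant $c_0$ such that, for all $K\ge2$ and $T\ge1$, in
both the directed and the symmetric case, every informed learner $A$ admits a
schedule $\beta$ with
\[
\cost_\beta(\ba)\le c_0\,R_A(\ba)\qquad\text{for all }\ba\in[K]^T .
\]
\end{theorem}

The proof starts from the minimax theorem. If no schedule is cheap, this is
witnessed by a random sequence together with a random chain, which may depend
on the future of the sequence. We turn the witness into an adversary that hides
one good action. Favoring this action at scale $j$ discloses about $\Lambda_j$
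bits of its identity. That makes it unusable at lower scales, but not at higher
ones, so it can be favored along a chain. The adversary correlates the good
action with the sequence so that, given the past, it lies with a prescribed
probability among the actions currently being tested.

The two theorems together give the characterization.

\begin{corollary}\label{c:main}
The following hold in both the informed and the uninformed setting.
\begin{enumerate}
\item[(a)] Let $f$ be nondecreasing. If $f$ is attainable, some schedule has
$\cost_\beta\le c_0f$. If some schedule has $\cost_\beta\le f$, then $34f$ is
attainable.
\item[(b)] For every learner $A$ there is a schedule with which Chain-FTRL
attains $34c_0R_A$.
\item[(c)] For every sequence, $\Phi(\ba)/c_0\le R^*(\ba)\le34\,\Phi(\ba)$.
\end{enumerate}
\end{corollary}

One might hope to replace the family of bounds in~(a) by a single formula. The
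next result gives two obstacles. A sharp formula would have to depend on the
order of the rounds, and no one learner would attain it.

\begin{corollary}\label{c:price}
Let $K$ be sufficiently large.
\begin{enumerate}
\item[(a)] Some sequence $\ba$, with reversal $\ba'$ and
$Q=\bigl(\sum_t\alpha_t\Lambda(\alpha_t)^d\bigr)^{1/2}$, satisfies
$R^*(\ba')=\cO(Q)$ and $R^*(\ba)=\Omega\bigl(Q\sqrt{\ln\ln K}\bigr)$.
\item[(b)] There are arbitrarily large $T$ for which every learner $A$ has
$R_A(\ba)=\Omega\bigl((\ln\ln K)^{1/30}R^*(\ba)\bigr)$ for some
$\ba\in[K]^T$.
\item[(c)] Some uninformed learner $A$ has
$R_A(\ba)=\cO\bigl((\ln\ln K)^{1/2}R^*(\ba)\bigr)$ for all $\ba$.
\end{enumerate}
\end{corollary}

By part~(a) with $d=1$, the bound proposed in~\cite{eecc} is not attainable in
the model of~\cite{acgm}. Note that~\cite{eecc} works with oblivious
adversaries, whereas ours react to the learner.

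\section{Conclusions and open problems}

Up to a constant factor, the regret bounds expressible through independence
numbers are those that dominate the cost of a schedule. Seeing the current
graph in advance improves such bounds by at most a constant factor. Knowing the
future independence numbers can improve them by a factor
$(\ln\ln K)^{\Theta(1)}$. The following questions remain.
\begin{enumerate}
\item The exponent in this last factor lies between $1/30$ and $1/2$. Finding
it is now a problem about the competitive ratio of a deterministic game.
\item Theorem~\ref{t:lower} uses nonoblivious losses and graphs. We do not know
which bounds are attainable against oblivious adversaries.
\item Our constant $c_0$ is very large, and the schedule in
Theorem~\ref{t:lower} is not constructed efficiently.
\end{enumerate}

\appendix
\section{Technical lemmas and proofs}

\subsection{The upper bound}

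\begin{lemma}\label{l:step}
Let $w_1,\dots,w_J\ge0$ be not all zero, and let $p$ minimize
$F(x)=\ip{x}{L}+\sum_jw_j(1-H_j(x))$ over the simplex. Then all $p_i$ are
positive. For every $j$, every vector $v\ge0$ and every distribution $x$,
\[
F(x)+\ip{x}{v}\ge F(p)+\ip{p}{v}
-\sum_ip_iv_i\min\Bigl\{1,\frac{2\Lambda_j(Kp_i)^{1/\Lambda_j}v_i}{w_j}\Bigr\},
\]
where the minimum is read as $1$ if $w_j=0$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_j\in[\frac12,1)$ and $\Lambda=\Lambda_j$. The map
$s\mapsto s^{1/(2\theta)}-s/2$ is concave and nondecreasing on $[0,1]$, and
$M_j$ is concave with values in $[0,1]$. Hence $H_j-M_j/2$ and $H_j$ are
concave, and $F+w_jM_j/2$ is convex. Since $M_j$ has infinite inward slope on
the boundary and some $w_j$ is positive, $p$ is interior.

If $w_j=0$, the inequality follows from $F(x)\ge F(p)$. Otherwise,
first-order optimality gives $F(x)-F(p)\ge\frac{w_j}2\sum_iD(x_i,p_i)$, where
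$D$ is the Bregman divergence of $s\mapsto-K^{\theta-1}s^\theta$. The second
derivative of this function is $\theta/(\Lambda s(Ks)^{1/\Lambda})$, which is
decreasing. So for $x_i\le p_i$,
\[
(p_i-x_i)v_i-\frac{w_j}2D(x_i,p_i)
\le(p_i-x_i)v_i-\frac{w_j(p_i-x_i)^2}{8\Lambda p_i(Kp_i)^{1/\Lambda}}
\le\frac{2\Lambda p_i(Kp_i)^{1/\Lambda}v_i^2}{w_j}.
\]
The left-hand side is also at most $p_iv_i$, and it is nonpositive for
$x_i>p_i$. Sum over $i$.
\end{proof}

\begin{lemma}\label{l:graph}
Inequality~(\ref{e:test}) holds for every $a\in[K]$ with $a\ge\alpha(G_t)$ and
every $w\ge0$.
\end{lemma}
\begin{proof}
Drop the index $t$ and call the left-hand side $S$. Since $S\le1$, we may
assume $y=a\Lambda/w<1$. We use Lemma~3 of~\cite{ms}: if an undirected graph
has positive vertex weights $p_i$, and $\bar q_i$ is the weight of the closed
neighborhood of $i$, then $\sum_ip_i/\bar q_i$ is at most the independence
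number.

In the symmetric case, (\ref{e:scale}) gives
$(Kp_i)^{1/\Lambda}\le2(ap_i)^{1/\Lambda}\le2(1+aq_i)$. Hence
$S\le\frac{4\Lambda}w\sum_ip_i(1/q_i+a)\le8y$.

In the directed case, fix $x>0$ and let $U=\{i:q_i\le x\}$. Define $\bar q_i$
in the undirected graph underlying $G[U]$. Each edge of this graph comes from
at least one arc, so by Cauchy--Schwarz
\[
x\,p(U)\ge\sum_{i\in U}p_iq_i\ge\frac12\sum_{i\in U}p_i\bar q_i\ge\frac{p(U)^2}{2a}.
\]
Thus $p(U)\le2ax$. In other words, for $i\sim p$ the variable $q_i$
stochastically dominates $s/(2a)$, with $s$ uniform on $[0,1]$. Using
$p_i\le q_i$ and $(K/a)^{1/\Lambda}\le2$, we get
\[
S\le\int_0^1\min\Bigl\{1,\frac{2\Lambda K^{1/\Lambda}}w\Bigl(\frac s{2a}\Bigr)^{1/\Lambda-1}\Bigr\}ds
\le8\int_0^1\min\{1,ys^{1/\Lambda-1}\}\,ds .
\]
The last integral is at most $y\Lambda$. It is also at most
$\int_0^1\min\{1,y/s\}\,ds=y\ln(e/y)$.
\end{proof}

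\begin{proofof}{Theorem~\ref{t:upper}}
By Lemma~\ref{l:graph}, Step~3 gives $a_t\le\alpha(G_t)$. Both choices of $a_t$
in the statement satisfy~(\ref{e:test}) and do not depend on $I_t$. In this
proof, scales and chains refer to $(a_1,\dots,a_T)$.

The numbers $u_t(j)$ are nondecreasing in $t$ and in $j$. By induction,
$u_t(j)-1$ is at most the largest $\beta$-weight of a chain of rounds up to $t$
with scales at most $j$. So $u_T(J)\le1+\|\beta\|$. With $H_{J+1}=1$, summation
by parts gives $\psi_t=\sum_ju_t(j)(H_{j+1}-H_j)$. By~(\ref{e:order}),
\[
0\le\psi_0\le\psi_1\le\dots\le\psi_T\le1+\|\beta\|.
\]
Let $\Gamma_t=\min_p\{\ip p{\hL_t}+\psi_t(p)\}$. Then $\Gamma_0\ge0$, and
$\Gamma_T\le\hL_{k,T}+1+\|\beta\|$ for every $k$. Since
$\psi_t\ge\psi_{t-1}$, Lemma~\ref{l:step} with $j=j_t$ and $v=\hl_t$ yields
$\Gamma_t-\Gamma_{t-1}\ge\ip{p_t}{\hl_t}-\sigma_t$, where $\sigma_t$ is the sum
subtracted in that lemma. Given the past, $\hl_{i,t}$ has mean $\ell_{i,t}$, is
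at most $1/q_{i,t}$, and is nonzero with probability at most $q_{i,t}$. The
conditional mean of $\sigma_t$ is therefore at most the left-hand side
of~(\ref{e:test}). Summing over $t$, the regret is at most
\begin{equation}\label{e:lag}
\E\Bigl[1+\|\beta\|+8\sum_tr_{a_t}(w_{t-1,j_t})\Bigr].
\end{equation}
It remains to account for the weights being updated one round late. With
$j=j_t$, we claim that
\[
r_{a_t}(w_{t-1,j})\le2r_{a_t}(\beta_t)+\frac2{\Lambda_j}\bigl(u_t(j)-u_{t-1}(j)\bigr).
\]
If $w_{t-1,j}\ge\beta_t/2$, this follows from~(\ref{e:r}). If
$\beta_t\le\Lambda_j$, then $r_{a_t}(\beta_t)=1$. In the remaining case,
$u_t(j)-u_{t-1}(j)=\beta_t-w_{t-1,j}>\Lambda_j/2$, so the last term exceeds
$1$. This proves the claim. The last terms sum to at most
$2\sum_ju_T(j)/\Lambda_j\le2(1+\|\beta\|)$. Hence~(\ref{e:lag}) is at most
$17+17\,\E[\cost_\beta]\le34\,\E[\cost_\beta]$.
\end{proofof}

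\begin{proofof}{Corollary~\ref{c:explicit}}
Fix $\ba$ with average $\bar\alpha$, and let $A_j=\sum_{t:\,j_t=j}\alpha_t$. A
chain has at most one round of each scale, so
$\|\beta\|\le\sum_j(\Lambda_j^dA_j)^{1/2}$. By~(\ref{e:r}) and the inequality
$\sum_tx_t/\sqrt{x_1+\dots+x_t}\le2\sqrt{\sum_tx_t}$, the cost is at most
$3\sum_j(\Lambda_j^dA_j)^{1/2}$. Put $\bar\Lambda=2+\log_2(K/\bar\alpha)$. For
$\Lambda_j\le4\bar\Lambda$ use $A_j\le T\bar\alpha$. For larger $\Lambda_j$,
(\ref{e:scale}) gives $A_j\le TK2^{-\Lambda_j/2}\le T\bar\alpha2^{-\Lambda_j/4}$.
The cost is thus $\cO(\bar\Lambda^{d/2}\sqrt{T\bar\alpha})$. As
$x(2+\ln(K/x))^d$ is nondecreasing on $[1,K]$, Theorem~\ref{t:upper} applies.
\end{proofof}

\subsection{A family of adversaries}

Throughout, $A$ is an informed learner. An adversary can neutralize a round by
using the complete graph and zero losses. A randomized adversary is a mixture
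of deterministic ones.

\begin{fact}\label{f:known}
(i) If $n$ rounds have $\alpha_t\ge a$, for an integer $a\ge2$, then
$R_A(\ba)\ge\frac1{20}\min\{n,\sqrt{an}\}$.\\
(ii) For every $\ba$,
$R_A(\ba)\ge\frac14\min\{T,\sqrt{T\lfloor\log_2K\rfloor}\}$.
\end{fact}
\begin{proof}
Part~(i) is the lower bound for $a$-armed bandits over $n$
rounds~\cite[Theorem~5.1]{acfs}, with each arm replaced by a clique of
identical actions. Part~(ii) is the classical bound for experts. Let
$k=\min\{T,\lfloor\log_2K\rfloor\}$ and map $V$ onto $\{0,1\}^k$. Use complete
graphs and $k$ phases of $n=\lfloor T/k\rfloor$ rounds. In phase $l$, an action
has loss $1$ if its $l$th bit differs from a fresh fair coin, and $0$
otherwise. By Khintchine's inequality the expected regret is at least
$k\sqrt{n/8}\ge\sqrt{kT}/4$.
\end{proof}

A \emph{plan} is a joint distribution of finitely valued signals
$Y_1,\dots,Y_T$ and an action $I^*\in V$. The prefix $Y_{\le t}$ determines
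$\alpha_t$ and whether round $t$ belongs to a \emph{batch}. If it does,
$Y_{\le t}$ also determines which batch, a \emph{gain} $g_t>0$, a \emph{price}
$b_t>0$, and an integer \emph{height} $h_t$. Outside batches we put $g_t=0$.
Each batch has a number $\mu\in(0,1]$, a set $W\subseteq[K-1]$ partitioned into
\emph{cells}, and a distribution $\pi$ on $W$ that is constant on each cell.
These are determined by the signals up to the first round of the batch. We
require the following of every batch, with probability one.
\begin{enumerate}
\item[(P1)] Its rounds have a common scale $j\ge16$; write $\Lambda=\Lambda_j$.
Each cell size is a power of two and is at least $8K2^{-\Lambda/4}$. Also
$1\le h_t\le\Lambda/8$. In the symmetric case, $h_t=1$ and $\alpha_t\ge2$.
\item[(P2)] Its rounds satisfy $g_t\le\alpha_t\Lambda h_t/b_t$,
$\ g_t\le4\mu h_t2^{-h_t}$, and $\sum_tg_t/b_t\le2\mu$. They have at most
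$\Lambda/1024$ distinct prices.
\item[(P3)] If rounds $s<t$ lie in different batches whose sets $W$ intersect,
then $j_s<j_t$.
\item[(P4)] In each of its rounds, $\P(I^*=K\mid Y_{\le t})=\frac12$ and
$\P(I^*=i\mid Y_{\le t})\ge\mu\pi(i)/6$ for all $i\in W$.
\end{enumerate}

\begin{lemma}\label{l:plan}
Every plan satisfies $\E[R_A(\ba)]\ge2^{-15}\,\E\sum_tg_t$.
\end{lemma}
\begin{proof}
\emph{Losses.} Draw $(Y,I^*)$. In round $t$ the adversary chooses a graph and
\emph{gaps} $\eps_t(i)\in[0,\frac14]$, as deterministic functions of
$Y_{\le t}$ and of the learner's past actions and observations. Losses are
independent Bernoulli variables, with mean $\frac12+\eps_t(i)$ for $i\ne I^*$
and $\frac12-\eps_t(i)$ for $i=I^*$. Let $\P_0$ be the law of the game in which
$Y$ has the same distribution but all means are $\frac12+\eps_t(i)$. Let
$\xi_t(i)$ be the likelihood ratio of the losses of $i$ observed up to round
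$t$, for the lower means against the upper ones.

\emph{Blocks.} Fix a batch, and let $N$ be the power of two in
$[4K2^{-3\Lambda/8},8K2^{-3\Lambda/8})$. Divide $W$ into $N$ \emph{blocks},
each taking a $1/N$ share of every cell. A share has at least $2^{\Lambda/8}$
actions. So each block has $\pi$-mass $1/N$, and $N\pi(i)\le2^{-\Lambda/8}$.
For a block $B$, put $\xi_t(B)=N\sum_{i\in B}\pi(i)\xi_t(i)$. During the batch,
the actions of a block have a common gap and are observed together. The
\emph{exposure} of $B$ is the sum of its squared gaps over the past rounds of
the batch in which it was observed. Call $B$ \emph{usable} in round $t$ if
$\xi_{t-1}(B)\ge\frac12$ and its exposure is below $\Lambda/1024$.

\emph{Graphs.} A round $t$ of the batch is \emph{active} if at least $N/2$
blocks are usable and
\begin{equation}\label{e:account}
\sum_{s<t:\,b_s=b_t}\eps_s(I_s)\le2^{-11}\sum_{s\le t:\,b_s=b_t}g_s ,
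\end{equation}
where $s$ ranges over the batch. Inactive rounds, and rounds outside batches,
use the complete graph and zero gaps.

In an active round, let $a$ be the largest power of two not exceeding
$\alpha_t$ in the directed case, or $\alpha_t-1$ in the symmetric case. Then
$a\ge\alpha_t/2$. Put $n=N/(4a)$ and $\eps=g_t/(8\mu h_t)$.
By~(\ref{e:scale}), $n$ is a power of two with $n\ge2^{\Lambda/8}\ge2^{h_t}$.
Arrange usable blocks into $a$ \emph{towers} with levels $k=0,\dots,h_t-1$.
Level $k$ of each tower has $n2^{-k}\ge2$ blocks, with gap $2^k\eps$. This
takes fewer than $2an=N/2$ blocks, and the gaps are at most $\frac14$ by~(P2).
An action on level $k$ observes levels $0,\dots,k$ of its tower. All remaining
actions of $V$ have gap zero and observe one another. In the directed case
they are also observed by the whole first tower. In both cases
$\alpha(G_t)\le\alpha_t$, and in the symmetric case $G_t$ is a disjoint union
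of cliques.

\emph{Change of measure.} Once $Y$, $I^*$ and the randomness of the losses are
fixed, the adversary obeys $\ba$. Hence
\[
\E[R_A(\ba)]\ge\E\sum_t(\ell_{I_t,t}-\ell_{I^*,t})
=\sum_t\E_0\sum_{i\ne I_t}\P(I^*=i\mid Y_{\le t})\,\xi_{t-1}(i)
\bigl(\eps_t(I_t)+\eps_t(i)\bigr).
\]
All terms are nonnegative, and action $K$ always has gap $0$ and likelihood
ratio $1$. By~(P4), a round of a batch contributes at least $\E_0[\Delta_t]/6$,
where
\[
\Delta_t=\eps_t(I_t)+\mu\sum_{i\in W\setminus\{I_t\}}\pi(i)\xi_{t-1}(i)\eps_t(i).
\]
We now work under $\P_0$ conditioned on all of $Y$, so that the batches are
fixed. It suffices to show that $\sum_t\Delta_t\ge2^{-11}\sum_tg_t$ holds for
each batch with probability at least $\frac12$.

\emph{Few blocks are overexposed.} Playing on level $k$ raises the total
exposure of the blocks by
\[
\sum_{l\le k}n2^{-l}(2^l\eps)^2\le2n\eps\cdot\eps_t(I_t)
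=\frac{Ng_t}{16a\mu h_t}\,\eps_t(I_t)\le\frac{N\Lambda}{8\mu b_t}\,\eps_t(I_t).
\]
Playing outside the towers adds nothing. For each price,
apply~(\ref{e:account}) at the last active round with that price. That round
itself adds at most $N/16$. By~(P2), the total exposure never exceeds
\[
\frac{N\Lambda}{8\mu}\,2^{-11}\sum_t\frac{g_t}{b_t}+\frac{\Lambda}{1024}\cdot\frac N{16}
\le N\Lambda(2^{-13}+2^{-14})<\frac N4\cdot\frac\Lambda{1024}.
\]
So fewer than $N/4$ blocks ever reach exposure $\Lambda/1024$.

\emph{Few blocks become unlikely.} Let $\tau$ be the last round of the batch,
and let $i\in W$. By~(P3), the batches whose sets contain $i$ and which have a
round up to $\tau$ have distinct scales $l\le j$. In each of them the exposure
of $i$ is at most $\Lambda_l/1024+1/16\le\Lambda_l/1000$. The total is at most
$\Lambda/500$. An observation with gap $\gamma\le\frac14$ multiplies $\xi(i)$
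by a factor of mean $1$ and second moment
$1+4\gamma^2/(\frac14-\gamma^2)\le e^{22\gamma^2}$. Thus $\xi_t(i)^2$, divided
by the exponential of $22$ times the total exposure of $i$, is a
supermartingale. It follows that
$\E_0\,\xi_\tau(i)^2\le e^{22\Lambda/500}\le2^{\Lambda/15}$.

Losses of different actions are conditionally independent, so
$\xi_t(i)\xi_t(i')$ is a martingale for $i\ne i'$. Therefore $\xi_t(B)$ is a
martingale of mean $1$ whose variance at time $\tau$ is at most
$2^{\Lambda/15-\Lambda/8}\le1/32$. By Kolmogorov's maximal inequality, it falls
below $\frac12$ by time $\tau$ with probability at most $\frac18$. By Markov's
inequality, with probability at least $\frac12$ this happens to fewer than
$N/4$ blocks. On that event, at least $N/2$ blocks are usable in every round of
the batch.

\emph{Conclusion.} In an active round, the gaps of the blocks sum to
$ah_tn\eps=Ng_t/(32\mu)$. Every level has at least two blocks, so omitting the
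block of $I_t$ leaves at least half of this sum. A usable block has
$\sum_{i\in B}\pi(i)\xi_{t-1}(i)\ge1/(2N)$. Hence $\Delta_t\ge g_t/128$.

On the event above, a round is inactive only if~(\ref{e:account}) fails.
Consider the rounds of the batch with a given price. Those up to and including
the last inactive one satisfy $\sum\Delta_s\ge2^{-11}\sum g_s$, by the failure
of~(\ref{e:account}). The later ones are all active. Summing over prices
completes the proof.
\end{proof}

From now on, $K_0$ is the largest power of two smaller than $K$, so that
$K_0\ge K/2$.

\begin{lemma}\label{l:single}
There is a universal $c_1$ with the following property. If $Z$ is an integer
with $Z\ge c_1R_A(\ba)$, then fewer than $Z$ rounds have $\alpha_t\ge Z$, and
$\sum_{t:\,j_t=j}r_{\alpha_t}(Z)\le9Z$ for every scale $j$.
\end{lemma}
\begin{proof}
Write $R=R_A(\ba)$, which is at least $\frac14$, and take $c_1>2^{15}$. The
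first assertion follows from Fact~\ref{f:known}(i) with $a=Z$.

Suppose that a scale $j\le15$ has $n$ rounds, and let
$a=\lceil K2^{-\Lambda_j}\rceil$. If $a\ge2$, use Fact~\ref{f:known}(i). If
$a=1$, then $K$ is bounded by a constant and we use Fact~\ref{f:known}(ii).
Either way $\min\{n,\sqrt{Kn}\}=\cO(R)$. By~(\ref{e:r}), the sum is at most
$\min\{n,2^{30}Kn/Z\}$, which is at most $Z$ for large $c_1$. Likewise, in the
symmetric case the rounds with $\alpha_t=1$ contribute at most
$\min\{T,T\Lambda_J/Z\}\le Z$, by Fact~\ref{f:known}(ii).

Now let $j\ge16$, and suppose that the remaining rounds of scale $j$ contribute
at least $8Z$. Put $g_t=r_{\alpha_t}(Z)/8$ and $b_t=Z$. Form one batch from
some of these rounds so that $Z\le\sum g_t\le2Z$. Give it $\mu=1$ and the
single cell $W=[K_0]$. Let $I^*$ be $K$ with probability $\frac12$, and uniform
on $W$ otherwise. With $y=\alpha_t\Lambda_j/Z$, take
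$h_t=\lceil\min\{\Lambda_j,\ln(e/y)\}/8\rceil$ in the directed case when $y<1$,
and $h_t=1$ otherwise. Then $g_t\le\min\{\frac18,yh_t\}$. If $h_t>1$, we also
have $y2^{h_t}\le2y(e/y)^{1/8}\le4$. So (P1)--(P4) hold with deterministic
signals. Lemma~\ref{l:plan} gives $R\ge2^{-15}Z>R$, a contradiction.
\end{proof}

The next lemma converts a random chain into a plan.

\begin{lemma}\label{l:couple}
Let $\mathcal J$ be an interval of scales, all at least $16$, and put
$\mu_j=1/\Lambda_j$. Let $\ba$ be a random sequence, and $C$ a random chain of
$\ba$ with scales in $\mathcal J$. Let $\delta_t\ge0$ be functions of
$\alpha_{\le t}$ such that always
\[
\delta_t\le\P(t\in C\mid\alpha_{\le t}),\qquad\delta_t\le\mu_{j_t},\qquad
\sum_{t:\,j_t=j}\delta_t\le9\Lambda_j^2\quad\text{for all }j.
\]
Then there are signals $Y$ and an action $I^*$, with $\ba$ keeping its law, and
a division of the rounds with $\delta_t>0$ into batches, determined by the
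signals as in the definition of a plan, such that the following hold. Each
batch has a common scale $j\in\mathcal J$, has $\mu=\mu_j$, and satisfies
$\sum_t\delta_t\le2\mu$. Its cells are as in (P1). Conditions (P3) and (P4)
hold.
\end{lemma}
\begin{proof}
All scales below range over $\mathcal J$. Let
$D_t(j)=\sum_{s\le t:\,j_s=j}\delta_s$ and
$k_t(j)=\lfloor D_t(j)/\mu_j\rfloor\le9\Lambda_j^3$. Call the pair $(j,k)$
\emph{open} at time $t\ge0$ if $k_t(j)=k$. These times form an interval. Batch
$(j,k)$ consists of the rounds in this interval that have scale $j$ and
$\delta_t>0$. Its first round has $\delta_t\le\mu_j$, and the others have total
weight less than $\mu_j$.

\emph{Step 1: distributions on an ordered set.} Define
\begin{align*}
U_t^-(j)&=\P(\text{$C$ has a round $s\ge t$ with $j_s\le j$}\mid\alpha_{\le t}),\\
U_t^+(j)&=\P(\text{$C$ has a round $s>t$ with $j_s\le j$}\mid\alpha_{\le t}).
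\end{align*}
Both are nondecreasing in $j$, and $\E[U_t^-\mid\alpha_{<t}]=U_{t-1}^+$. If
$t\in C$, then no later round of $C$ has scale at most $j_t$. Hence
\begin{equation}\label{e:drop}
U_t^-(j)-U_t^+(j)\ge D_t(j)-D_{t-1}(j)\qquad\text{for all }j.
\end{equation}
Take as \emph{states} the pairs $(j,k)$, a waiting state $\langle j\rangle$ for
each scale, and a top state $\top$. Order them by
\[
\dots<\langle j\rangle<(j,9\Lambda_j^3)<\dots<(j,1)<(j,0)<\langle j+1\rangle<\dots<\top .
\]
Given vectors $U$ and $D$ of the above kind, put
$k(j)=\lfloor D(j)/\mu_j\rfloor$ and
\[
F(j)=U(j)+\bigl(D(j)-\mu_jk(j)\bigr)+\sum_{l<j}\mu_l ,
\]
with $F=0$ below the first scale. The middle term lies in $[0,\mu_j)$, so $F$
is nondecreasing and at most $2$. Let $\rho(U,D)$ be the distribution that
gives mass $(F(j)-F(j-1))/3$ to $\langle j\rangle$, mass $\mu_j/3$ to
$(j,k(j))$, and the rest to $\top$. Set $\rho_t^-=\rho(U_t^-,D_{t-1})$ and
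$\rho_t^+=\rho(U_t^+,D_t)$. Since $\rho$ is affine in $U$,
\begin{equation}\label{e:mart}
\E[\rho_t^-\mid\alpha_{<t}]=\rho_{t-1}^+ .
\end{equation}
Three times the cumulative mass up to $\langle j\rangle$ is
$F(j)+\sum_{l<j}\mu_l$. Up to $(j,k)$, it is this plus $\mu_j\Ind{k(j)\ge k}$.
By~(\ref{e:drop}), in passing from $\rho_t^-$ to $\rho_t^+$ the value $F(j)$
falls by at least $\mu_j(k_t(j)-k_{t-1}(j))$. So no cumulative mass increases.
Consequently there is a Markov kernel taking $\rho_t^-$ to $\rho_t^+$ that
leaves the common mass $\min\{\rho_t^-,\rho_t^+\}$ in place and moves the
remainder upwards, by the quantile coupling.

\emph{Step 2: a hidden process.} We discard $C$ and generate $\ba$ anew,
together with states $X_t$. Draw $X_0\sim\rho_0^+$. Given the past, draw
$\alpha_t$ from its original conditional law given $\alpha_{<t}$, reweighted by
$\rho_t^-(X_{t-1})/\rho_{t-1}^+(X_{t-1})$. This is a probability distribution
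by~(\ref{e:mart}). Then draw $X_t$ from $X_{t-1}$ by the kernel of Step~1. By
induction and Bayes' rule, $\alpha_{\le t}$ has its original law, and given
$\alpha_{\le t}$ we have $X_{t-1}\sim\rho_t^-$ and $X_t\sim\rho_t^+$.

The \emph{itinerary} at time $t$ is the list of pairs visited by
$X_0,\dots,X_t$. If a pair is open at both $t-1$ and $t$, it has the same mass
under $\rho_{t-1}^+$, $\rho_t^-$ and $\rho_t^+$. So $X$ neither enters nor
leaves it at time $t$, and the reweighting factor on it is $1$. This has two
consequences.
\begin{itemize}
\item If $X$ visits a pair, it stays there exactly while that pair is open.
Since $X$ only moves upwards, and later pairs of one scale are lower in the
order, the scales along an itinerary strictly increase.
\item If a list $c$ ends with $(j,k)$, then
$\P(\text{itinerary at time $t$ is }c\mid\alpha_{\le t})$ does not change while
$(j,k)$ is open. These probabilities sum over $c$ to $\mu_j/3$.
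\end{itemize}

\emph{Step 3: labels.} We label the actions of $[K_0]$ with lists of pairs,
starting from the empty list. For a list $c$, put
$s(c)=K_0\prod_{(j,k)\in c}\Lambda_j^{-5}$. When a pair $(j,k)$ opens, possibly
at time $0$, consider each label $c$ in use all of whose pairs have scale below
$j$ and are no longer open. Choose $s(c)\Lambda_j^{-5}$ of the actions labeled
$c$, uniformly and with fresh randomness, and append $(j,k)$ to their labels.

At most $9\Lambda_j^3+1\le\Lambda_j^4/2$ pairs of scale $j$ ever open. So a
label $c$ never loses more than half of its initial $s(c)$ actions. If $c$ ends
at scale $j\ge16$, then $s(c)$ is a power of two with
\[
s(c)\ge K2^{-1-5j(j+1)/2}\ge8K2^{-\Lambda_j/4}>1 .
\]
The procedure is therefore well defined, and by Step~2 the itinerary is always
a label in use.

Let $Y_t$ consist of $\alpha_t$ and the labels at time $t$. The cells of batch
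$(j,k)$ are the classes of actions sharing a label that ends with $(j,k)$. They
do not change while the pair is open. The pairs in a label have increasing
scales and successive disjoint open intervals, which gives~(P3).

With probability $\frac12$, independently of everything else, let $I^*=K$.
Otherwise let $I^*$ be uniform among the actions whose final label is the final
itinerary. Labels and itineraries acquire a pair only when it opens, so the
label of $I^*$ then equals the itinerary at all times. The random choices after
time $t$ are invariant under permutations of each label class. Hence, given
$\ba$, $X$, the labels up to time $t$, and $I^*\ne K$, the action $I^*$ is
uniform on its class at time $t$. Moreover, given $\alpha_{\le t}$, the labels
up to time $t$ are independent of $X$. So for an action $i$ whose label $c$ ends
with an open pair $(j,k)$,
\[
\P(I^*=i\mid Y_{\le t})
=\frac{\P(\text{itinerary at time $t$ is }c\mid\alpha_{\le t})}{2s(c)} .
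\]
By Step~2, this is constant in time during the batch, is constant on cells, and
sums to $\mu_j/6$ over $W$. Normalizing it gives $\pi$ and~(P4).
\end{proof}

\subsection{The lower bound}

\begin{lemma}\label{l:level}
Let $\cS_z=\{\ba:R_A(\ba)\le z\}$. Some schedule has cost $\cO(z)$ on every
$\ba\in\cS_z$.
\end{lemma}
\begin{proof}
We may assume that $\cS_z$ is nonempty, so $z\ge\frac14$. Let
$Z=\lceil c_1z\rceil$, and let $j^*$ be the least scale with
$K2^{-\Lambda_{j^*}}<Z$. Call a scale $j$, and its rounds, \emph{regular} if
$\max\{16,j^*+2\}\le j<J$.

Rounds of scale below $j^*$ have $\alpha_t\ge Z$. Give them $\beta_t=0$; by
Lemma~\ref{l:single} they cost less than $Z$. At most $18$ other scales are not
regular. Give their rounds $\beta_t=Z$; by the same lemma each such scale costs
at most $10Z$. It remains to schedule the regular rounds.

In a regular round, write $\Lambda=\Lambda(\alpha_t)$. By~(\ref{e:scale}) and
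$\Lambda_{j^*}\le\Lambda/4$,
\begin{equation}\label{e:small}
2\le\alpha_t\le Z2^{-\Lambda/4}.
\end{equation}
Let $h_t=\Lambda/8$ in the directed case and $h_t=1$ in the symmetric case, and
put $m_t=\alpha_t\Lambda h_t$. Then $r_{\alpha_t}(\beta)\le8m_t/\beta$.
By~(\ref{e:small}), $\ln(Z/(\alpha_t\Lambda))\ge\Lambda/8$, and so
$r_{\alpha_t}(Z)\ge m_t/Z$. Lemma~\ref{l:single} now gives
\begin{equation}\label{e:size}
\sum_{t:\,j_t=j}m_t\le9Z^2\qquad\text{for all regular $j$ and all }\ba\in\cS_z .
\end{equation}
Below, all sums and chains involve regular rounds only. Among schedules with
$\beta_t\in[Z/\Lambda,Z\Lambda]$, let
\[
v=\min_\beta\ \max_{\ba\in\cS_z,\ C\text{ chain}}\
\Bigl(\sum_{t\in C}\beta_t+\sum_t\frac{m_t}{\beta_t}\Bigr).
\]
The regular rounds can be scheduled at cost at most $8v$, so we must show that
$v=\cO(Z)$. These schedules form a compact box, the payoff is convex and
continuous on it, and there are finitely many pairs $(\ba,C)$. By the minimax
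theorem there is a random pair $(\ba,C)$ such that, with
$\delta_t^*=\P(t\in C\mid\alpha_{\le t})$, every schedule in the box satisfies
\begin{equation}\label{e:dual}
v\le\E\sum_t\bigl(\beta_t\delta_t^*+m_t/\beta_t\bigr).
\end{equation}
Let $b_t$ be the least number $b=Z2^l$, with $l$ an integer and $|l|\le j_t$,
such that $m_t/b^2\le\delta_t^*$. Put $\beta_t=b_t$, $g_t=m_t/b_t$ and
$\delta_t=g_t/b_t$. If there is no such number, put $\beta_t=Z\Lambda$ and
$g_t=\delta_t=0$. The $t$th term of~(\ref{e:dual}) is at most
\begin{itemize}
\item $2m_t/(Z\Lambda)$ if $b_t$ does not exist;
\item $g_t+Z\delta_t^*/\Lambda$ if $b_t=Z/\Lambda$;
\item $5g_t$ otherwise, because then $\delta_t^*<4m_t/b_t^2$.
\end{itemize}
Terms of the first kind sum to at most $18Z$, by~(\ref{e:size}). Also
$\E\sum_t\delta_t^*/\Lambda(\alpha_t)=\E\sum_{t\in C}2^{-j_t}\le1$. Hence
$v\le19Z+5\,\E\sum_tg_t$.

Since $b_t\ge Z/\Lambda$ and $\Lambda\ge2^{16}$, (\ref{e:small})
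and~(\ref{e:size}) give
\[
g_t\le h_t\Lambda^22^{-\Lambda/4}\le\frac{4h_t2^{-h_t}}\Lambda,\qquad
\delta_t\le\Lambda^42^{-\Lambda/4}\le\frac1\Lambda,\qquad
\sum_{t:\,j_t=j}\delta_t\le9\Lambda_j^2 .
\]
As $\delta_t\le\delta_t^*$, Lemma~\ref{l:couple} applies. A batch of scale $j$
has at most $2j+1\le\Lambda_j/1024$ prices. So the batches of that lemma,
with the numbers $g_t,b_t,h_t$, form a plan in which $\ba\in\cS_z$ always.
Lemma~\ref{l:plan} gives $\E\sum_tg_t\le2^{15}z$, and therefore $v=\cO(Z)$.
\end{proof}

\begin{proofof}{Theorem~\ref{t:lower}}
In round $t$, let $z_t$ be the least $z\in\{\frac14,\frac12,1,2,\dots\}$ such
that $\alpha_{\le t}$ is a prefix of a member of $\cS_z$. Use the value
$\beta_t$ that the schedule of Lemma~\ref{l:level} for $z_t$ assigns to this
prefix. The rounds with $z_t=z$ all lie in a prefix of one member of $\cS_z$,
so they cost $\cO(z)$. Since $z_t\le2R_A(\ba)$ for all $t$, summing over $z$
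proves the theorem.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:main}}
An uninformed learner is also an informed one. Part~(a) is thus immediate from
Theorems~\ref{t:upper} and~\ref{t:lower}, and~(b) follows by taking $f=R_A$.
For~(c), Theorem~\ref{t:lower} gives $\Phi(\ba)\le c_0R_A(\ba)$ for every $A$,
and the last assertion of Theorem~\ref{t:upper} gives the upper bound.
\end{proofof}

\begin{proofof}{Corollary~\ref{c:price}}
For $j\in[J]$, the integer $e_j=\lceil K2^{-\Lambda_j}\rceil$ has scale exactly
$j$. Indeed, for $j\ge2$ we have $s=K2^{-\Lambda_j/2}>1$ and
$e_j\le\lceil s/4\rceil<s$. A \emph{run} of scale $j$ and size $x$ consists of
$n=\lfloor x^2/m\rfloor$ rounds with $\alpha_t=e_j$, where $m=e_j\Lambda_j^d$.
For every $\beta$, either $r_{e_j}(\beta)=m/\beta$ or
$r_{e_j}(\beta)\ge e^{-\Lambda_j}$. So if $x$ is large enough in terms of $K$,
\begin{equation}\label{e:run}
\frac{\mu\beta}n+r_{e_j}(\beta)\ge2\sqrt{\frac{\mu m}n}\ge\frac{x\sqrt\mu}n
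\qquad\text{for all }\beta\ge0\text{ and }\mu\in(0,1].
\end{equation}
We take all sizes below to be this large.

(a) Let $\ba$ consist of runs of size $x$ and scales $1,\dots,J$, in this
order. Then $Q\le x\sqrt J$. Any choice of one round from each run is a chain.
Averaging over these chains and using~(\ref{e:run}) with $\mu=1$ gives
$\Phi(\ba)\ge Jx\ge Q\sqrt J$. In the reversed sequence a chain has at most one
round, so $\beta_t=Q$ costs at most $2Q$. Apply Corollary~\ref{c:main}(c).

(b) Let $D=\lfloor\log_3(J-2)\rfloor$. We build a random sequence and chain by
a recursive procedure, which takes an interval of $3^l$ scales and a size $x$.
For $l=0$, it outputs a run of size $x$, and its chain is one uniformly random
round of the run. For $l>0$, it first calls itself on the middle third of the
scales with size $5x/13$, and then tosses a coin.
\begin{itemize}
\item With probability $\frac14$, it calls itself on the top third with size
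$8x/13$, and returns the union of the two chains.
\item With probability $\frac34$, it calls itself on the bottom third with size
$12x/13$, and returns only the second chain.
\end{itemize}
Every output admits numbers $\beta_t$ with $\|\beta\|\le x$ and
$\sum_t\alpha_t\Lambda(\alpha_t)^d/\beta_t\le x$. For a run, take $\beta_t=x$.
In the first branch, concatenate the two solutions and use $5+8=13$. In the
second branch no chain meets both parts. There we multiply the two solutions by
$13/5$ and $13/12$, and use $5^2+12^2=13^2$.

Start the procedure on the scales $1,\dots,3^D$. These have $e_j\ge\sqrt K$, so
the longest output has length $T\le2^Dx^2/\sqrt K$. Pad all outputs to length
$T$ with $\alpha_t=1$. With $\beta_t=x$, the padding costs at most
$x+T\Lambda_J^2/x\le2x$ for large $K$. Thus $\Phi(\ba)\le4x$ always.

Now fix any schedule. Given the coins tossed before it, a round in a run of
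length $n$ belongs to the final chain with probability $\mu/n$. Here
$\mu=4^{-k}$, where $k$ counts the enclosing calls whose first subcall contains
the run. These coins also determine $\beta_t$. By~(\ref{e:run}), the expected
cost is at least the expected sum, over all runs, of the size times
$\sqrt\mu$. Each level of the recursion multiplies this sum by
\[
\frac5{13}\cdot\frac12+\frac14\cdot\frac8{13}+\frac34\cdot\frac{12}{13}
=\frac{27}{26}>3^{1/30}.
\]
So some output has $\cost_\beta(\ba)\ge3^{D/30}\,\Phi(\ba)/4$. Apply this to the
schedule of Theorem~\ref{t:lower}, and use Corollary~\ref{c:main}(c).

(c) Let $z_t$ be the least power of two that is at least
$\Phi(\alpha_{\le t})$, and put $\beta_t=z_t/\sqrt J$. On a prefix with
$\Phi\le z$, the optimal numbers are all at most $z$, so
$\sum_tr_{\alpha_t}(z)\le z$. A chain has at most $J$ rounds. By~(\ref{e:r}),
the rounds with $z_t=z$ therefore cost at most $2z\sqrt J$. Hence
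$\cost_\beta\le8\sqrt J\,\Phi\le8c_0\sqrt J\,R^*$. Since $R^*$ is
nondecreasing, Theorem~\ref{t:upper} applies.
\end{proofof}

\end{document}
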